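# Exceptional Frequencies in Kernel Estimation of the Spectral Density of Poisson Coverage Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The smoothed periodogram of a stationary random set in $\mathbb R^d$, observed in growing boxes, is considered. For the Boolean model, Böhm, Heinrich and Schmidt proved mean-square consistency and an asymptotic covariance formula when the grain volume has a finite fourth moment. Here only a moment of order $s\in[2,3]$ is assumed, and any Poisson coverage model is allowed. Mean-square consistency is proved outside a set of frequencies of $(3-s)d$-dimensional Hausdorff measure zero, which is empty for $s=3$. Outside the same set, the covariance formula and asymptotic normality hold if all sides of the window grow faster than the inverse bandwidth. Conversely, for $s<3$ every such null set consists of exceptional frequencies of some Boolean model satisfying the moment condition.

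*Keywords* Stationary random set; spectral density; kernel estimator; mean-square consistency; central limit theorem; Hausdorff measure; Boolean model

AMS 2020 *subject classification*: 60D05; 62G20; 62M15

## 1 Introduction

The subject of this paper is the estimator

$$\widehat f_n(x)=\frac1{|W_n|\,b_n^d}\int_{\mathbb R^d}k\Big(\frac{x-y}{b_n}\Big)\Big|\int_{W_n}(\mathbb 1_\Xi(z)-p)\,e^{i\langle y,z\rangle}dz\Big|^2dy \tag{1.1}$$

of the spectral density $f(x)$ of a stationary random closed set (RACS) $\Xi\subset\mathbb R^d$ with volume fraction $p$. The windows $W_n$ are growing boxes, the kernel $k$ is bounded with compact support, and the bandwidths satisfy $b_n\to0$ and $b_n^d|W_n|\to\infty$. Put

$$Z_n(x)=\sqrt{b_n^d|W_n|}\,\big(\widehat f_n(x)-\mathbb E\widehat f_n(x)\big).$$

Böhm, Heinrich and Schmidt [4, Theorem 3.2] assume that the covariance function and the fourth-order cumulant density of $\Xi$ are absolutely integrable. They show that

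$$\limsup_{n\to\infty}\operatorname{Var}Z_n(x)<\infty, \tag{1.2}$$

which gives mean-square consistency. In the *regular* case, where all sides of $W_n$ grow faster than $1/b_n$, and for almost everywhere continuous $k$, they also obtain

$$\operatorname{Cov}(Z_n(x),Z_n(y))\to l(x,y)=(2\pi)^df^2(x)\int k(u)\big(\mathbb 1_{\{x=y\}}k(u)+\mathbb 1_{\{x=-y\}}k(-u)\big)du . \tag{1.3}$$

For a Boolean model with typical grain $M_0$, the first assumption means $\mathbb E|M_0|^2<\infty$, and the second is ensured by $\mathbb E|M_0|^4<\infty$. Under the latter and further conditions, [4, Theorem 5.1] sketches a central limit theorem, which we consider in the form

$$(Z_n(x_1),\dots,Z_n(x_r))\Longrightarrow\mathcal N\big(0,(l(x_j,x_{j'}))_{j,j'\le r}\big). \tag{1.4}$$

We determine what remains of these statements without the fourth moment. Let $\Xi$ be a Boolean model, or more generally a Poisson coverage model as defined in Section 2, with $\mathbb E|M_0|^s<\infty$ for some $s\in[2,3]$. Then (1.2) and, in the regular case, (1.3) and (1.4) hold at all frequencies outside a set $\mathcal E$ of Hausdorff measure

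$$\mathcal H^{(3-s)d}(\mathcal E)=0; \tag{1.5}$$

see Theorem 3.3. The set $\mathcal E$ does not depend on the kernel, the windows or the bandwidths, and the shape of the grains is arbitrary. Thus a third moment suffices at every frequency. For the Boolean model, integrability of the covariance function alone suffices at almost every frequency.

Notice that (1.5) cannot be improved. For $s<3$ and any set satisfying (1.5), there is a Boolean model with $\mathbb E|M_0|^s<\infty$ for which, with suitable windows and bandwidths, even mean-square consistency fails at every point of the set; see Theorem 3.4.

Both results come from Theorem 3.2. For coverage models with $\mathbb E|M_0|^2<\infty$, it splits $Z_n(x)$ into an explicit compound Poisson variable and a remainder which is asymptotically Gaussian in the regular case. This gives necessary and sufficient conditions at each fixed frequency. For an arbitrary stationary RACS we prove less: Theorem 3.1 extends [4, Theorem 3.2] to certain non-integrable cumulant densities, with an optimal decay exponent.

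Related results at prescribed frequencies use strong mixing and cumulant conditions [15], summable functional dependence measures [6, 9] or, for point processes, integrable cumulants up to order four [11, 17]. By Theorem 3.4, no result valid at a prescribed frequency for all regular windows and bandwidths can cover our class when $s<3$. Central limit theorems at almost every frequency are known, under very weak dependence conditions, for the Fourier transform and the unsmoothed periodogram; see [13, 14] and, for random measures, [3]. They concern a fixed number of Fourier transforms, whereas (1.1) averages an increasing number of periodogram ordinates.

## 2 Preliminaries

Write $X_z=\mathbb 1_\Xi(z)-p$, $Cov(h)=\mathbb EX_oX_h$ and $\mathcal F\varphi(y)=\int\varphi(z)e^{i\langle y,z\rangle}dz$. If $Cov$ is integrable, then $f=\mathcal F\,Cov$. The letters $c,C$ denote positive constants which may depend on the model and the kernel, but not on $n$ or $x$. Further dependence is shown by subscripts.

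Let $(\mathbb M,\mathbb Q)$ be a probability space of marks, and let $\ell\mapsto M(\ell)$ be a random compact set on it. This is the *typical grain* $M_0$, and $V=|M(\ell)|$ is its volume. Let $\eta$ be a Poisson process on $\mathbb R^d\times\mathbb M$ with intensity measure $\mu=\lambda\,dv\otimes\mathbb Q$, where $0<\lambda<\infty$. A *particle* $\xi=(v,\ell)$ covers the set $M_\xi=v+M(\ell)$. We call $\Xi$ a *Poisson coverage model* if

$$\mathbb 1_\Xi(z)=\Phi\Big(\sum_{\xi=(v,\ell)\in\eta:\ z\in M_\xi}\delta_{(v-z,\ell)}\Big),\qquad z\in\mathbb R^d,$$

for a measurable function $\Phi$ with values in $\{0,1\}$. Thus the state of a point is decided by the particles covering it. Examples are the Boolean model $\bigcup_{\xi\in\eta}M_\xi$, the set of points covered at least $j$ times, and excursion sets of shot-noise fields with compactly supported random response functions. Closedness of $\Xi$ plays no role below.

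For a function $F$ of $\eta$, put $D_\xi F=F(\eta+\delta_\xi)-F(\eta)$. If $\mathbb EF^2<\infty$, the *Poincaré inequality* [8, Theorem 18.7] states that

$$\operatorname{Var}F\le\int\mathbb E(D_\xi F)^2\mu(d\xi). \tag{2.1}$$

For $T\in L^1(\mu)\cap L^2(\mu)$ let $I(T)=\int T\,d\eta-\int T\,d\mu$, and put $\Psi(t)=e^{it}-1-it$. Then

$$\mathbb EI(T)^2=\int T^2d\mu,\qquad \mathbb Ee^{iI(T)}=\exp\int\Psi(T)\,d\mu,\qquad \mathbb E\,FI(T)=\int T(\xi)\,\mathbb ED_\xi F\,\mu(d\xi); \tag{2.2}$$

see [8]. The last identity holds for bounded $F$ by the Mecke equation, and for $F=I(T)$ by the first identity.

**Lemma 2.1** *Let $F_1,F_2$ take values in $[0,1]$ and depend only on the restrictions of $\eta$ to measurable sets $A_1,A_2$, respectively. Then $|\operatorname{Cov}(F_1,F_2)|\le\mu(A_1\cap A_2)$.*

**Proof** Given the restriction of $\eta$ to $A_1\cap A_2$, the two variables are independent. Their covariance therefore equals that of their conditional expectations. Each of these is constant on $\{\eta(A_1\cap A_2)=0\}$, so its variance is at most $\mathbb P(\eta(A_1\cap A_2)>0)\le\mu(A_1\cap A_2)$. $\square$

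Suppose that $\mathbb EV^2<\infty$. The function $g(h)=\mu\{\xi:o,h\in M_\xi\}$ has integral $\lambda\mathbb EV^2$, and $|Cov|\le g$ by Lemma 2.1. Hence $f$ exists. Let $X^\xi$ be the field $X$ computed from $\eta+\delta_\xi$, and put

$$\psi_\xi(z)=\mathbb EX^\xi_z .$$

Since $X^\xi=X$ outside $M_\xi$, we have $|\psi_\xi|\le\mathbb 1_{M_\xi}$. Moreover, $\psi_{(v,\ell)}(z)=\psi_{(o,\ell)}(z-v)$. For the Boolean model, $\psi_\xi=(1-p)\mathbb 1_{M_\xi}$.

Lemma 2.1 also bounds the covariances of $X^\xi$ by $g$. Using $2|\varphi(z)\varphi(z')|\le\varphi^2(z)+\varphi^2(z')$, we get for real $\varphi\in L^2$ with bounded support that

$$\mathbb E\Big(\int\varphi(z)U_z\,dz\Big)^2\le C\|\varphi\|_2^2\qquad\text{for }U=X\text{ and for }U=X^\xi-\psi_\xi, \tag{2.3}$$

where $C$ does not depend on $\xi$.

For $\alpha>0$, the Hausdorff content $\mathcal H^\alpha_\infty(A)$ is the infimum of $\sum_i(\operatorname{diam}A_i)^\alpha$ over all countable covers of $A$. It is countably subadditive and has the same null sets as $\mathcal H^\alpha$; see [12]. As usual, $\mathcal H^0$ is the counting measure. The next lemma combines the covering argument for fractional maximal functions [1] with a dyadic decomposition used for multiple Fejér means [10].

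**Lemma 2.2** *Let $0<\alpha\le d$ and $\theta>1$. For a nonnegative $\Lambda\in L^1(\mathbb R^d)$, put*

$$\mathcal M\Lambda(x)=\sup_{0<b\le1}b^{-\alpha}\int\Lambda(x-u)\prod_{j=1}^d(1+|u_j|/b)^{-\theta}du .$$

*Then $\mathcal H_\infty^\alpha\{\mathcal M\Lambda>\tau\}\le C_{\alpha,\theta}\|\Lambda\|_1/\tau$ for all $\tau>0$.*

**Proof** For $\nu\in\mathbb N_0^d$ let $|\nu|=\sum_j\nu_j$ and $I_\nu=\prod_j[-2^{\nu_j},2^{\nu_j}]$. The product in the integrand is at most $2^{d\theta}\sum_\nu2^{-\theta|\nu|}\mathbb 1_{bI_\nu}(u)$. Fix $\theta'\in(1,\theta)$, and let $A_\nu$ be the set of $x$ such that

$$\int_{x+bI_\nu}\Lambda>\tau2^{\theta'|\nu|}b^\alpha\qquad\text{for some }b\le1 .$$

The boxes $x+bI_\nu$ are the balls of a norm. By the $5r$-covering theorem [12, Theorem 2.1], there are countably many disjoint boxes $x_i+b_iI_\nu$ satisfying this inequality whose fivefold enlargements cover $A_\nu$. Each enlargement is a union of $5^d2^{|\nu|}$ cubes of side $2b_i$. Thus

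$$\mathcal H^\alpha_\infty(A_\nu)\le C_\alpha2^{|\nu|}\sum_ib_i^\alpha\le C_\alpha2^{(1-\theta')|\nu|}\|\Lambda\|_1/\tau ,$$

which is summable in $\nu$. Outside $\bigcup_\nu A_\nu$ we have $\mathcal M\Lambda\le2^{d\theta}\tau\sum_\nu2^{(\theta'-\theta)|\nu|}$. Rescaling $\tau$ gives the assertion. $\square$

## 3 Kernel estimation

### 3.1 Description of the setting

A *kernel* is a bounded measurable function $k:\mathbb R^d\to\mathbb R$ with $\int k=1$ which vanishes outside a ball $B(o,R)$. A *scheme* consists of a kernel, windows $W_n=\prod_{j=1}^d[0,a_j^{(n)}]$ and bandwidths $b_n>0$ such that

$$\min_ja_j^{(n)}\to\infty,\qquad b_n\to0,\qquad b_n^d|W_n|\to\infty .$$

These are the assumptions of [4]. The scheme is *regular* if $b_n\min_ja_j^{(n)}\to\infty$. We consider only those $n$ with $b_n\le1$, usually omit the index $n$, and write

$$N=|W|,\qquad m=b^{-d}.$$

Let $\kappa(h)=\mathcal Fk(-h)$. The function $w_x(h)=\operatorname{Re}(e^{i\langle x,h\rangle}\kappa(bh))$ is even. For real functions $\varphi,\chi\in L^2(W)$, define

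$$\begin{aligned}Q_x(\varphi,\chi)&=\int_W\int_Ww_x(z-z')\varphi(z)\chi(z')\,dz\,dz'\\&=m\int k\Big(\frac{x-y}b\Big)\operatorname{Re}\Big(\mathcal F(\varphi\mathbb 1_W)(y)\,\overline{\mathcal F(\chi\mathbb 1_W)(y)}\Big)dy,\end{aligned}$$

and let $Q_x(\varphi)=Q_x(\varphi,\varphi)$. Then $\widehat f_n(x)=Q_x(X)/N$ and $Z_n(x)=(Q_x(X)-\mathbb EQ_x(X))/\sqrt{Nm}$. Plancherel's theorem gives

$$\|w_x\|_\infty\le C,\qquad\|w_x\|_2^2\le Cm,\qquad|Q_x(\varphi,\chi)|\le Cm\|\varphi\mathbb 1_W\|_2\|\chi\mathbb 1_W\|_2 . \tag{3.1}$$

If $Cov$ is integrable, dominated convergence yields, as in [4, Theorem 3.1],

$$\sup_x|\mathbb E\widehat f_n(x)-f(x)|\le\int|Cov(h)|\,\Big|\kappa(bh)\frac{|W\cap(W+h)|}N-1\Big|\,dh\to0 . \tag{3.2}$$

### 3.2 Slowly decaying cumulants

In this subsection $X$ is any bounded, centered, measurable and stationary random field, for instance the centered indicator of a stationary RACS. The quantities $f$, $l$ and $Z_n$ are defined as above. Let $c^{(4)}(z_1,\dots,z_4)$ be the joint cumulant of $X_{z_1},\dots,X_{z_4}$, and put

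$$\vartheta=\inf\Big\{\varepsilon>0:\int_{\mathbb R^{3d}}\big(|c^{(4)}(o,\zeta)|-\varepsilon\|\zeta\|^{-2d}\big)_+d\zeta<\infty\Big\}.$$

Notice that $\vartheta=0$ if $c^{(4)}(o,\cdot)$ is integrable, as assumed in [4]. It is also enough that $c^{(4)}(o,\zeta)=o(\|\zeta\|^{-2d})$, whereas a power is integrable at infinity only if its decay exponent exceeds $3d$.

**Theorem 3.1** *Let $Cov$ be integrable. If $\vartheta<\infty$, then (1.2) holds for every $x$ and every scheme. If $\vartheta=0$, then (1.3) holds for all $x,y$ and every regular scheme.*

**Proof** For a real even $w\in L^2\cap L^\infty$ let $Q[w]=\int_W\int_Ww(z-z')X_zX_{z'}\,dz\,dz'$. Expressing fourth moments by cumulants gives $\operatorname{Cov}(Q[w],Q[w'])=N(2J_1+J_2)$, where

$$J_1=\iint Cov(u)\,Cov(v)\int w(h)\,w'(h+v-u)\,\pi_n(h,u,v)\,dh\,du\,dv,$$

$$|J_2|\le\iiint|w(u)\,w'(h)\,c^{(4)}(o,u,v,v+h)|\,dv\,du\,dh ,$$

and $\pi_n(h,u,v)=|W\cap(W-h)\cap(W-u)\cap(W-h-v)|/N$. The inner integral in $J_1$ is bounded in modulus by $\|w\|_2\|w'\|_2$.

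To estimate $J_2$, observe that

$$\int\|(u,v,v+h)\|^{-2d}dv\le\frac C{(\|u\|+\|h\|)^d},\qquad\int\frac{\|h\|^{-d/2}\,dh}{(\|u\|+\|h\|)^d}=C\|u\|^{-d/2}.$$

By the second relation and Schur's test, $(\|u\|+\|h\|)^{-d}$ is the kernel of a bounded operator on $L^2(\mathbb R^d)$; this is Hilbert's inequality. Hence, for $\varepsilon>\vartheta$,

$$|J_2|\le C_\varepsilon\|w\|_\infty\|w'\|_\infty+C\varepsilon\|w\|_2\|w'\|_2 .$$

If $\vartheta<\infty$, it follows that

$$\operatorname{Var}Q[w]\le CN(\|w\|_2^2+\|w\|_\infty^2), \tag{3.3}$$

and (3.1) gives (1.2).

Now let $\vartheta=0$, $w=w_x$ and $w'=w_y$, and let the scheme be regular. Then $J_2=o(m)$. Substitute $h=t/b$ in $J_1$. For fixed $t,u,v$ we have $\pi_n(t/b,u,v)\to1$, and $\kappa(\cdot+b(v-u))\to\kappa$ in $L^2$. So the inner integral, divided by $m$, equals

$$\frac12\operatorname{Re}\int\Big(e^{i\langle x-y,t\rangle/b}e^{-i\langle y,v-u\rangle}|\kappa(t)|^2+e^{i\langle x+y,t\rangle/b}e^{i\langle y,v-u\rangle}\kappa(t)^2\Big)dt+o(1).$$

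By the Riemann–Lebesgue lemma and Plancherel's theorem, this tends to

$$\tfrac12(2\pi)^d\cos\langle y,v-u\rangle\int k(t)\big(\mathbb 1_{\{x=y\}}k(t)+\mathbb 1_{\{x=-y\}}k(-t)\big)dt .$$

Since $\iint Cov(u)Cov(v)\cos\langle y,v-u\rangle\,du\,dv=f^2(y)$, dominated convergence gives $2J_1/m\to l(x,y)$. $\square$

We also need the following fact of classical type, which is proved in the appendix.

**Lemma 3.1** *Suppose that, for some $\rho<\infty$, the restrictions of $X$ to any two sets at distance greater than $2\rho$ are independent. Then (1.3) and (1.4) hold at all frequencies for every regular scheme.*

### 3.3 Gaussian and compound Poisson parts

From now on $\Xi$ is a Poisson coverage model with $\mathbb EV^2<\infty$. Put $T_x(\xi)=Q_x(\psi_\xi)$ and $V_\xi=|M_\xi\cap W|$. For the Boolean model,

$$T_x(\xi)=(1-p)^2\int k(u)\,|\mathcal F\mathbb 1_{M_\xi\cap W}(x-bu)|^2du .$$

In general, (3.1) and the identity $\int V_{(v,\ell)}\,dv=NV$ show that

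$$|T_x(\xi)|\le CV_\xi\min(V_\xi,m),\qquad\int V_{(v,\ell)}^{\,j}\,dv\le NV^j\quad(j\ge1). \tag{3.4}$$

Thus $T_x\in L^1(\mu)\cap L^2(\mu)$, and we may define

$$P_n(x)=\frac{I(T_x)}{\sqrt{Nm}},\qquad G_n(x)=Z_n(x)-P_n(x),\qquad\sigma_n^2(x)=\operatorname{Var}P_n(x)=\frac1{Nm}\int T_x^2\,d\mu .$$

Several ingredients of the next proof have been used before. Difference operators were applied to Boolean models in [7]. A first-order Poisson integral carries the effect of large grains in [2, 16], where the volume fraction and related spatial averages are studied. Truncation of the grains is proposed in [4], and finite-range approximation by conditional expectations is used in [9]. The decisive step here is (3.7), which needs only two moments of $V$.

**Theorem 3.2** *Let $\Xi$ be a Poisson coverage model with $\mathbb EV^2<\infty$.*

*(a) For every scheme, $\mathbb EG_n^2(x)\le C$ and $\sup_x\mathbb E|\widehat f_n(x)-f(x)|\to0$. Moreover, (1.2) holds if and only if $\sigma_n(x)$ is bounded, and $\widehat f_n(x)$ is mean-square consistent if and only if $\sigma_n^2(x)=o(b_n^d|W_n|)$.*

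*(b) For every regular scheme, $\operatorname{Cov}(G_n(x),G_n(y))\to l(x,y)$ and*

$$\operatorname{Var}Z_n(x)=l(x,x)+\sigma_n^2(x)+o(1+\sigma_n^2(x)). \tag{3.5}$$

*Furthermore, for all $x_1,\dots,x_r\in\mathbb R^d$ and $t_1,\dots,t_r\in\mathbb R$,*

$$\mathbb Ee^{i\sum_jt_jZ_n(x_j)}-e^{-\frac12\sum_{j,j'}t_jt_{j'}l(x_j,x_{j'})}\;\mathbb Ee^{i\sum_jt_jP_n(x_j)}\to0 . \tag{3.6}$$

*Hence, for a regular scheme, (1.3) holds for $y=x$ if and only if $\sigma_n(x)\to0$, and (1.4) holds if and only if each $P_n(x_j)$ tends to zero in probability.*

**Proof** Let $Y=\sqrt{Nm}\,G_n(x)=Q_x(X)-\mathbb EQ_x(X)-I(T_x)$. Fix a particle $\xi$ and put $U=X^\xi-\psi_\xi$. Then

$$D_\xi Y=Q_x(U+\psi_\xi)-Q_x(X)-Q_x(\psi_\xi)=Q_x(U-X,U+X)+2Q_x(\psi_\xi,U).$$

Since $|U-X|\le2\cdot\mathbb 1_{M_\xi}$ and $|\psi_\xi|\le\mathbb 1_{M_\xi}$, we get

$$|D_\xi Y|\le4\int_{M_\xi\cap W}\Big(\Big|\int_Ww_x(z-z')U_{z'}\,dz'\Big|+\Big|\int_Ww_x(z-z')X_{z'}\,dz'\Big|\Big)dz .$$

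Minkowski's inequality, (2.3) and (3.1) now give

$$\mathbb E(D_\xi Y)^2\le CmV_\xi^2 . \tag{3.7}$$

By (2.1) and (3.4), $\mathbb EY^2\le CNm$, that is, $\mathbb EG_n^2(x)\le C$. Thus $|\sqrt{\operatorname{Var}Z_n(x)}-\sigma_n(x)|\le C$. Together with (3.2), this proves both equivalences in (a).

Next, split the particles according to whether $V\le t$. By (3.4),

$$\mathbb E|I(T_x)|\le\Big(\int_{V\le t}T_x^2\,d\mu\Big)^{1/2}+2\int_{V>t}|T_x|\,d\mu\le Ct^2\sqrt N+CN\,\mathbb E(V^2;V>t).$$

Since $t$ is arbitrary and $\mathbb E|Y|\le C\sqrt{Nm}$, we have $\sup_x\mathbb E|Y+I(T_x)|=o(N)$. In view of (3.2), this completes (a).

For (b), call a particle *small* if $M(\ell)\subset B(o,\rho)$, and *large* otherwise. Let $\eta'$ and $\eta''$ be the independent processes of small and large particles, and write $P_n=P_n'+P_n''$ accordingly. By (3.4),

$$\mathbb EP_n'(x)^2\le C_\rho/m. \tag{3.8}$$

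Put $\varepsilon_\rho=\mathbb E(V^2;M_0\not\subset B(o,\rho))$, so that $\varepsilon_\rho\to0$ as $\rho\to\infty$. Apply (2.1) to $\eta''$ with $\eta'$ fixed, and then average over $\eta'$. By (3.7) and (3.4),

$$\mathbb E\big(Y-\mathbb E(Y\mid\eta')\big)^2\le CNm\,\varepsilon_\rho . \tag{3.9}$$

Define $X'_z=\mathbb E(X_z\mid\eta')$ and $\Gamma(z,z')=\operatorname{Cov}(X_z,X_{z'}\mid\eta')$ by integrating out $\eta''$. The field $X'$ is bounded, centered, measurable and stationary, and $X'_z$ depends only on the small particles covering $z$. So Lemma 3.1 applies to $X'$. Denote the quantities $Z_n,f,l$ belonging to $X'$ by $Z_n',f_\rho,l_\rho$.

Lemma 2.1, applied to $\eta''$, shows that $|\Gamma(z,z')|\le g_\rho(z-z')$ for every value of $\eta'$. Here $g_\rho(h)=\mu\{\xi\text{ large}:o,h\in M_\xi\}$ has integral $\lambda\varepsilon_\rho$. The covariance functions of $X$ and $X'$ differ by $\mathbb E\Gamma(o,h)$. Hence $|f-f_\rho|\le\lambda\varepsilon_\rho$, and $l_\rho\to l$ as $\rho\to\infty$.

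We have

$$\mathbb E(Q_x(X)\mid\eta')=Q_x(X')+H,\qquad H=\int_W\int_Ww_x(z-z')\Gamma(z,z')\,dz\,dz' .$$

Adding a small particle $\xi$ changes $\Gamma(z,z')$ only if $z$ or $z'$ lies in $M_\xi$. Therefore $|D_\xi H|\le CV_\xi$, and $\operatorname{Var}H\le CN$ by (2.1). Since

$$\mathbb E(G_n(x)\mid\eta')=Z_n'(x)+\frac{H-\mathbb EH}{\sqrt{Nm}}-P_n'(x),$$

we conclude from (3.8) and (3.9) that

$$\limsup_{n\to\infty}\mathbb E\big(G_n(x)-Z_n'(x)\big)^2\le C\varepsilon_\rho . \tag{3.10}$$

Using Lemma 3.1 and letting $\rho\to\infty$, we obtain $\operatorname{Cov}(G_n(x),G_n(y))\to l(x,y)$.

By (3.8), the bound (3.10) also holds for $Z_n(x)-Z_n'(x)-P_n''(x)$. The families $Z_n'$ and $P_n''$ are independent, and $Z_n'$ is asymptotically Gaussian with covariance $l_\rho$. Also, $P_n''$ may be replaced by $P_n$ in the characteristic function, again by (3.8). Letting first $n\to\infty$ and then $\rho\to\infty$ gives (3.6).

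It remains to prove (3.5). As $U$ is centered,

$$\mathbb ED_\xi Y=\int_W\int_Ww_x(z-z')\big(\mathbb EU_zU_{z'}-\mathbb EX_zX_{z'}\big)dz\,dz'.$$

The bracket is bounded in modulus by $2g(z-z')$ and vanishes unless $z$ or $z'$ lies in $M_\xi$. So $|\mathbb ED_\xi Y|\le CV_\xi$. By (2.2), (3.4) and Schwarz's inequality,

$$|\operatorname{Cov}(G_n(x),P_n(x))|\le\frac C{Nm}\int|T_x(\xi)|V_\xi\,\mu(d\xi)\le\frac{C\sigma_n(x)}{\sqrt m},$$

and (3.5) follows. $\square$

### 3.4 Mean-square consistency and asymptotic normality

We can now prove the main result.

**Theorem 3.3** *Let $\Xi$ be a Poisson coverage model with $\mathbb EV^s<\infty$ for some $s\in[2,3]$. Then there is a set $\mathcal E\subset\mathbb R^d$ with $\mathcal H^{(3-s)d}(\mathcal E)=0$ such that, at frequencies outside $\mathcal E$,*

*(i) $\widehat f_n$ is mean-square consistent and satisfies (1.2) for every scheme;*

*(ii) (1.3) and (1.4) hold for every regular scheme.*

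*If $t^3\mathbb P(V>t)\to0$ as $t\to\infty$, one can take $\mathcal E=\emptyset$. If $t^3\mathbb P(V>t)$ is bounded, (i) holds at every frequency.*

**Proof** By Theorem 3.2, statement (i) holds where $\sigma_n$ is bounded, and (ii) holds where $\sigma_n\to0$. From (3.4),

$$\sigma_n^2(x)\le\frac Cm\,\mathbb E\big(V^2\min(V,m)^2\big)=\frac Cm\int_0^m4t^3\mathbb P(V>t)\,dt+Cm\int_m^\infty2t\,\mathbb P(V>t)\,dt .$$

This proves the last two assertions, and with them the case $s=3$.

Let $s<3$. Put $\beta_j=\max(b,1/a_j)$, $J=x+[-Rb,Rb]^d$ and

$$\overline T(\xi)=m\int_J|\mathcal F(\psi_\xi\mathbb 1_W)(y)|^2dy ,$$

so that $|T_x|\le C\overline T$. We bound one factor of $\overline T^2$ uniformly in the position of the particle, and integrate the other over this position.

The Fourier transform from $L^2(W)$ to $L^2(J)$ is a tensor product of $d$ one-dimensional operators. The $j$th has squared norm at most $\min(2\pi,2Rba_j)$, by Plancherel's theorem and Schwarz's inequality. Hence $\overline T\le CV\prod_j\beta_j^{-1}$. Also $\overline T\le CV^2$. The geometric mean of these bounds, with weights $3-s$ and $s-2$, gives

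$$\overline T(\xi)\le CV^{s-1}\prod_j\beta_j^{s-3}. \tag{3.11}$$

Next, Plancherel's theorem in the variable $v$ shows that

$$\int|\mathcal F(\psi_{(v,\ell)}\mathbb 1_W)(y)|^2dv=(2\pi)^{-d}\int|\mathcal F\psi_{(o,\ell)}(u)|^2\,|\mathcal F\mathbb 1_W(y-u)|^2du .$$

Here $|\mathcal F\mathbb 1_W(u)|^2\le N\prod_j\min(a_j,4/(a_ju_j^2))$. Moreover,

$$\frac1b\int_{u_j-Rb}^{u_j+Rb}\min\Big(a_j,\frac4{a_jt^2}\Big)dt\le\frac{C\beta_j}{(\beta_j+|u_j|)^2}.$$

Indeed, the left side is always at most $\min(8/b,2Ra_j)\le C/\beta_j$, and it is at most $32R/(a_ju_j^2)$ if $|u_j|\ge2R\beta_j$. It follows that

$$\int\overline T(v,\ell)\,dv\le CN\int|\mathcal F\psi_{(o,\ell)}(x-u)|^2\prod_j\frac{\beta_j}{(\beta_j+|u_j|)^2}\,du . \tag{3.12}$$

For $t>0$ let

$$\Lambda_t(u)=\int_{V>t}V^{s-1}|\mathcal F\psi_{(o,\ell)}(u)|^2\,\mathbb Q(d\ell),\qquad\text{so that}\qquad\|\Lambda_t\|_1\le(2\pi)^d\,\mathbb E(V^s;V>t).$$

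Use (3.4) for the particles with $V\le t$, and (3.11) and (3.12) for the others. This gives

$$\sigma_n^2(x)\le\frac{Ct^4}m+C\int\Lambda_t(x-u)\prod_j\frac{b\,\beta_j^{s-2}}{(\beta_j+|u_j|)^2}\,du .$$

Since $2\le s<3$ and $\beta_j\ge b$, the $j$th factor is at most

$$b(\beta_j+|u_j|)^{s-4}\le b^{s-3}(1+|u_j|/b)^{s-4}.$$

Take $\alpha=(3-s)d$ and $\theta=4-s>1$ in Lemma 2.2. We have shown that, for every scheme,

$$\limsup_{n\to\infty}\sigma_n^2(x)\le C\inf_{t>0}\mathcal M\Lambda_t(x).$$

Define $\mathcal E=\{\inf_t\mathcal M\Lambda_t>0\}$. This set does not depend on the scheme. By Lemma 2.2, for each $\tau>0$,

$$\mathcal H_\infty^\alpha\{\inf_t\mathcal M\Lambda_t>\tau\}\le\frac{C_s}\tau\inf_t\mathbb E(V^s;V>t)=0 .$$

Hence $\mathcal H^\alpha(\mathcal E)=0$. $\square$

### 3.5 Optimality

Exceptional frequencies are produced by rare grains whose diameter is of order $1/b$ and whose Fourier transform has a peak at $x$. For a given kernel, put $\delta=(32R\|k\|_1)^{-1}$.

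**Lemma 3.2** *Let $\Xi$ be a Boolean model with $\mathbb EV^2<\infty$, and let $W$ be a cube of side at least $2\delta/b$. Suppose that, for some $c_0,\omega>0$ and with probability at least $\omega m^{-3}$,*

$$\operatorname{diam}M_0\le\delta/b,\qquad V\ge c_0m,\qquad|\mathcal F\mathbb 1_{M_0}(x)|\ge V/4 .$$

*Then $\sigma_n^2(x)\ge c\,\omega$. If $N=m^3$, then also $|\mathbb Ee^{itP_n(x)}|\le e^{-c\omega t^2}$ for $|t|\le c$. Here $c>0$ depends only on the model, $k$ and $c_0$.*

**Proof** The function $|\mathcal F\mathbb 1_{M_0}(y)|^2=\int_{M_0}\int_{M_0}\cos\langle y,z-z'\rangle\,dz\,dz'$ has Lipschitz constant at most $V^2\operatorname{diam}M_0$. So, if the grain has the stated properties and $M_\xi\subset W$, then

$$T_x(\xi)\ge(1-p)^2V^2\Big(\frac1{16}-R\|k\|_1\delta\Big)=\frac{(1-p)^2V^2}{32}.$$

As $c_0m\le V\le\delta^dm$, the ratio $T_x(\xi)/m^2$ lies between two positive constants. These particles have $\mu$-measure at least $\lambda2^{-d}N\omega m^{-3}$, which proves the first assertion. If $N=m^3$, then (2.2) gives $|\mathbb Ee^{itP_n(x)}|=\exp(-\int(1-\cos(tT_x/m^2))\,d\mu)$, which proves the second. $\square$

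Write $\|M_0\|=\sup\{\|z\|:z\in M_0\}$.

**Theorem 3.4** *Let $2\le s<3$, and let $\mathcal E\subset\mathbb R^d$ satisfy $\mathcal H^{(3-s)d}(\mathcal E)=0$. There is a Boolean model with $0<p<1$ and $\mathbb E\|M_0\|^{sd}<\infty$, hence $\mathbb EV^s<\infty$, such that for every kernel*

*(i) some regular scheme has $\limsup_n\operatorname{Var}\widehat f_n(x)=\infty$ for all $x\in\mathcal E$;*

*(ii) for some regular scheme, the sequence $(Z_n(x))$ is not tight for any $x\in\mathcal E$.*

**Proof** Let $\alpha=(3-s)d$. For each $i\ge1$, cover $\mathcal E$ by countably many balls whose radii satisfy $\sum r^\alpha\le2^{-i}$. Enumerate all these balls as $B(x_n,r_n)$, $n\ge1$. Then $0<r_n\le1$, $\sum r_n^\alpha<\infty$, and every $x\in\mathcal E$ lies in $B(x_n,r_n)$ for infinitely many $n$. Choose $1\le\omega_n\to\infty$ with $\sum\omega_nr_n^\alpha<\infty$.

Put $L_n=(4\sqrt d\,r_n)^{-1}$ and consider the striped cubes

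$$K_n=\{z\in[0,L_n]^d:\cos(\langle x_n,z\rangle-\phi_n)\ge1/2\}.$$

The average of $|K_n|$ over the phase $\phi_n\in[0,2\pi]$ is $L_n^d/3$, so we can choose $\phi_n$ with $|K_n|\ge L_n^d/3$. If $x\in B(x_n,r_n)$ and $z\in K_n$, then $|\langle x-x_n,z\rangle|\le1/4$, and hence $\cos(\langle x,z\rangle-\phi_n)\ge1/4$. Therefore

$$|\mathcal F\mathbb 1_{K_n}(x)|\ge|K_n|/4,\qquad x\in B(x_n,r_n).$$

Let $\lambda=1$, and select the grain $K_n$ with probability proportional to $\omega_nr_n^{3d}$. Then $\mathbb E\|M_0\|^{sd}\le C\sum\omega_nr_n^\alpha<\infty$. In particular, the Boolean model is closed and $0<p<1$.

Take $b_n=4\delta r_n$ and any regular sequence of cubic windows. Since $\operatorname{diam}K_n\le\delta/b_n$, Lemma 3.2 applies, with $\omega=c\,\omega_n$, for all large $n$ such that $x\in B(x_n,r_n)$.

For (i), let $N=m\sqrt{\omega_n}$. Along these $n$, Theorem 3.2(a) gives

$$\operatorname{Var}\widehat f_n(x)=\frac mN\operatorname{Var}Z_n(x)\ge\frac{(c\sqrt{\omega_n}-C)^2}{\sqrt{\omega_n}}\to\infty .$$

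For (ii), let $N=m^3$. By (3.6) and Lemma 3.2, $\mathbb Ee^{itZ_n(x)}\to0$ along these $n$ whenever $0<|t|\le c$. This excludes tightness. $\square$

### 3.6 Estimated volume fraction and centering

Let $\widetilde f_n$ be obtained from (1.1) by replacing $p$ with $\widehat p_n=|\Xi\cap W|/N$. With $\Delta=\widehat p_n-p$,

$$N\big(\widetilde f_n(x)-\widehat f_n(x)\big)=\Delta^2Q_x(1)-2\Delta\,Q_x(1,X).$$

By (2.3) and (3.1), we have $\mathbb E\Delta^2\le C/N$, $|Q_x(1)|\le CmN$ and $\mathbb EQ_x(1,X)^2\le Cm^2N$. Thus $\mathbb E|\widetilde f_n(x)-\widehat f_n(x)|\le Cm/N=o(\sqrt{m/N})$. Consequently, consistency in the mean, (3.6) and our results on (1.4) carry over to $\widetilde f_n$.

If $\int\|h\|\,|Cov(h)|\,dh<\infty$ and the scheme is regular, the integral in (3.2) is $O(b_n)$. One may then center at $f(x)$, provided that $b_n^{d+2}|W_n|\to0$. In [4, Theorem 5.1], this integrability is ensured by $\mathbb E(V\|M_0\|^{d+1})<\infty$. Notice that this condition already implies $\mathbb EV^{2+1/d}<\infty$. By Theorem 3.3, the fourth moment assumed there is not needed for asymptotic normality outside an $\mathcal H^{d-1}$-null set.

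## 4 Examples

In this section $\Xi$ is a Boolean model with $0<\mathbb EV^2<\infty$.

**Planar Convex Grains.** If $d=2$ and $M_0$ is convex, then statements (i) and (ii) of Theorem 3.3 hold at all nonzero frequencies.

To see this, suppose for instance that the second coordinate $x_2$ of $x$ is nonzero. Each vertical section of $K=M_\xi\cap W$ is an interval. If its length is $L$, its Fourier transform at $y_2$ has squared modulus at most $\min(L,2/|y_2|)^2\le2L/|y_2|$. Plancherel's theorem in the first coordinate gives $\int|\mathcal F\mathbb 1_K(y)|^2dy_1\le4\pi|K|/|y_2|$. Hence $|T_x(\xi)|\le C_xV_\xi/b$ for small $b$. With (3.4), this yields

$$\sigma_n^2(x)\le C_x\,\mathbb E\big(V^2\min(bV,1)^2\big)\to0 .$$

**Spherical Grains.** If $M_0$ is a random ball centered at $o$, the tail conditions of Theorem 3.3 are also necessary:

- $\widehat f_n(o)$ is mean-square consistent for every regular scheme if and only if $t^3\mathbb P(V>t)$ is bounded.
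- Each of (1.3) and (1.4) holds at the origin for every regular scheme if and only if $t^3\mathbb P(V>t)\to0$.

Indeed, by dyadic summation, $t^3\mathbb P(V>t)$ is bounded, or tends to zero, exactly when $t^3\mathbb P(t<V\le2t)$ does. Given $t_n\to\infty$, choose $b_n$ so that a ball of volume $2t_n$ has diameter $\delta/b_n$. Lemma 3.2 applies at $x=o$ with $\omega_n=c\,t_n^3\mathbb P(t_n<V\le2t_n)$. If $\omega_n\to\infty$, cubes with $N=m\sqrt{\omega_n}$ destroy mean-square consistency, as in Theorem 3.4. If $\inf_n\omega_n>0$, cubes with $N=m^3$ violate both criteria in Theorem 3.2(b).

**Pareto Volumes.** Let the balls satisfy $\mathbb P(V>t)=t^{-\gamma}$ for $t\ge1$, where $2<\gamma\le3$. Then $g(h)\le\lambda\mathbb E(V;V\ge c\|h\|^d)=O(\|h\|^{-(\gamma-1)d})$.

Any four points with diameter $D$ split into two groups at distance at least $D/3$. By Lemma 2.1, the mixed moments of the indicators factorize over these groups up to an error $O(D^{-(\gamma-1)d})$. The cumulant is a polynomial in these moments which vanishes under exact factorization. Hence

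$$c^{(4)}(o,\zeta)=O(\|\zeta\|^{-(\gamma-1)d}).$$

By the preceding example, the case $\gamma<3$ shows that the exponent $2d$ in Theorem 3.1 cannot be lowered. The case $\gamma=3$ shows that $\vartheta<\infty$ does not imply (1.3).

Finally, the compound Poisson part can dominate. Let $\gamma<3$, let the windows be cubes, and suppose that $N^{1/\gamma}=o(m)$ and $m=o(N^{4/\gamma-1})$. Then $N^{1-2/\gamma}(\widehat f_n(o)-\mathbb E\widehat f_n(o))$ converges in distribution to the $\gamma/2$-stable law with characteristic function

$$\exp\Big(\lambda\gamma\int_0^\infty\Psi\big(t(1-p)^2\tau^2\big)\,\tau^{-\gamma-1}d\tau\Big).$$

Indeed, this variable equals $N^{-2/\gamma}(Y+I(T_o))$, and $\mathbb EY^2\le CNm=o(N^{4/\gamma})$. By (2.2) and the substitution $V=\tau N^{1/\gamma}$, the characteristic exponent of $N^{-2/\gamma}I(T_o)$ is

$$\lambda\gamma\int_{N^{-1/\gamma}}^\infty\Big(\frac1N\int\Psi\big(tN^{-2/\gamma}T_o(v,\ell)\big)\,dv\Big)\tau^{-\gamma-1}d\tau ,$$

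where $M(\ell)$ is the ball of volume $\tau N^{1/\gamma}$. For fixed $\tau$, its diameter is $o(1/b)$. So $T_o\sim(1-p)^2V^2$ when the ball lies in $W$. These positions have volume $(1+o(1))N$, while those at which the ball meets the boundary have volume $o(N)$. The bracket therefore tends to $\Psi(t(1-p)^2\tau^2)$. By (3.4) and $|\Psi(u)|\le2\min(|u|,u^2)$, it is bounded by $C_t\min(\tau^2,\tau^4)$. Dominated convergence gives the claim.

## 5 Appendix

We prove Lemma 3.1 by the method of cumulants, following the approach of [5].

A joint cumulant of $X_{z_1},\dots,X_{z_j}$ is bounded, and it vanishes if the diameter of $\{z_1,\dots,z_j\}$ exceeds $2(j-1)\rho$. So $Cov$ is integrable and $\vartheta=0$, and Theorem 3.1 gives (1.3).

Fix frequencies $x_j$ and real numbers $t_j$, on which constants may now depend. Put $w=\sum_jt_jw_{x_j}$ and $w^A=w\mathbb 1_{B(o,A/b)}$, and let

$$S_n=\sum_jt_jZ_n(x_j),\qquad S_n^A=\frac{Q[w^A]-\mathbb EQ[w^A]}{\sqrt{Nm}} .$$

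By (3.3),

$$\limsup_{n\to\infty}\mathbb E(S_n-S_n^A)^2\le C\int_{\|h\|>A}|\kappa(h)|^2dh . \tag{5.1}$$

Also $\|w^A\|_\infty\le C$ and $\|w^A\|_1\le C_Am$.

Let $q\ge3$. By the product formula [5, Theorem 2.3.2], the joint cumulant of $X_{z_1}X_{z_2},\dots,X_{z_{2q-1}}X_{z_{2q}}$ is a sum, over certain partitions of $\{1,\dots,2q\}$, of products of the cumulants of the blocks. A partition occurs if the pairs $\{2i-1,2i\}$, regarded as edges, connect its blocks. As $X$ is centered, only partitions without singletons contribute, and these have at most $q$ blocks.

For such a partition, choose a rooted spanning tree of its blocks. Bound the factors $w^A(z_{2i-1}-z_{2i})$ outside the tree by a constant, and integrate block by block, starting from the leaves. Since the points of a block stay at bounded distance, each block other than the root contributes at most $C_q\|w^A\|_1$. The root contributes at most $C_qN$. Thus the $q$th cumulant of $S_n^A$ is bounded in modulus by

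$$C_{q,A}\frac{Nm^{q-1}}{(Nm)^{q/2}}=C_{q,A}\Big(\frac mN\Big)^{q/2-1}\to0 .$$

The variances of $S_n^A$ are bounded. Applying the method of moments along subsequences on which they converge, we obtain $\mathbb Ee^{iS_n^A}-\exp(-\frac12\operatorname{Var}S_n^A)\to0$. Letting $A\to\infty$ in (5.1) gives the same relation for $S_n$. Together with (1.3), this proves (1.4). $\square$

## References

[1] Bagby, T. and Ziemer, W.P. (1974) Pointwise differentiability and absolute continuity. *Trans. Amer. Math. Soc.* **191**, 129-148.

[2] Biermé, H., Durieu, O. and Surgailis, D. (2025) Limit distribution of the sample volume fraction of Boolean set. arXiv:2505.13340.

[3] Björklund, M. (2026) Completely positive entropy and Fourier central limit theorems for stationary random measures. arXiv:2608.22342.

[4] Böhm, S., Heinrich, L. and Schmidt, V. (2004) Kernel estimation of the spectral density of stationary random closed sets. *Aust. N. Z. J. Stat.* **46**, 41-51. (Theorem numbers refer to the preprint of October 2002.)

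[5] Brillinger, D.R. (1981) *Time Series: Data Analysis and Theory*. Holden-Day, San Francisco.

[6] Deb, S., Pourahmadi, M. and Wu, W.B. (2017) An asymptotic theory for spectral analysis of random fields. *Electron. J. Statist.* **11**, 4297-4322.

[7] Hug, D., Last, G. and Schulte, M. (2016) Second-order properties and central limit theorems for geometric functionals of Boolean models. *Ann. Appl. Probab.* **26**, 73-135.

[8] Last, G. and Penrose, M. (2018) *Lectures on the Poisson Process*. Cambridge University Press, Cambridge.

[9] Liu, W. and Wu, W.B. (2010) Asymptotics of spectral density estimates. *Econometric Theory* **26**, 1218-1245.

[10] Marcinkiewicz, J. and Zygmund, A. (1939) On the summability of double Fourier series. *Fund. Math.* **32**, 122-132.

[11] Mastrilli, G. (2025) Minimax estimation of the structure factor of spatial point processes. arXiv:2511.14551.

[12] Mattila, P. (1995) *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, Cambridge.

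[13] Peligrad, M. and Wu, W.B. (2010) Central limit theorem for Fourier transforms of stationary processes. *Ann. Probab.* **38**, 2009-2022.

[14] Peligrad, M. and Zhang, N. (2019) Central limit theorem for Fourier transform and periodogram of random fields. *Bernoulli* **25**, 499-520.

[15] Rosenblatt, M. (1984) Asymptotic normality, strong mixing and spectral density estimates. *Ann. Probab.* **12**, 1167-1180.

[16] Surgailis, D. (2022) Scaling limits of nonlinear functions of random grain model, with application to Burgers' equation. arXiv:2212.12203.

[17] Yang, J. and Guan, Y. (2024) Fourier analysis of spatial point processes. arXiv:2401.06403.
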